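# Intrinsic Dimensionality Sets the Query Cost of Black-Box Attack: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*— In local intrinsic dimension $d$, a relative perturbation of order $1/d$ reorders Euclidean nearest neighbors, provided that the attacker sees the feature vectors. We determine what remains possible when the system is arbitrary and the attacker sees only its answers to $T$ probes. For retrieval, we assume that the attacker knows the data distribution, and that small balls have probability asymptotic to a multiple of $r^d$. Fix a list length $k\le e^d$, and let $T$ exceed a constant. In the limit where the top result is a rarely returned item, it can be removed from the list by a perturbation of $O(1/\sqrt{d\min\{T,d\}})$ times the corresponding neighborhood radius. Nothing is assumed about the feature extractor or the similarity measure. The bound is tight for Euclidean search on uniform data when only identifiers are revealed. For a standard Gaussian input in $\mathbb R^d$ and an arbitrary target class of probability at least $p$, where $p\le1/2$ and $T\ge20/p$, the optimal worst-case perturbation is $\Theta(\sqrt{\ln(1/p)}+\sqrt{d/(pT)})$. Thus, for fixed $p$, linearly many probes are necessary and sufficient to reach the order of the isoperimetric bound. The previous guarantee for arbitrary classes was polynomial.**

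***Index Terms*— Adversarial attack, black-box attack, intrinsic dimensionality, nearest neighbor, query complexity.**

## I. Introduction

Small changes to an input can alter the decision of a learning system [2], and high dimensionality is a standard explanation. Concentration of measure shows that most inputs lie close to a decision boundary [3], [4]. Amsaleg *et al.* [1] gave a local explanation for retrieval. If the local intrinsic dimensionality (LID) is $d$ and $d$ is large, then a move of about $(\ln k)/d$ times the neighbor distance changes an expected rank by a factor of $k$.

These results locate a harmful perturbation, but a deployed system rarely exposes what is needed to compute it. Typically, the attacker can only submit an object and read a label or a result list. We call such a submission a *probe*, to distinguish it from the retrieval query being attacked.

### A. From Known Geometry to Unknown Systems

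The attack of [1] moves along the line joining two known feature vectors. That paper leaves two matters open. The first is whether its law holds for other classifiers and similarity measures, and the authors conjecture that the trend persists even for deep networks. The second is how to turn a perturbed feature vector into perturbed content, which requires inverting the feature extractor.

Both can be approached by treating the whole pipeline as an unknown function of its input. Dimensionality then has two opposing effects: it brings the boundary closer, and it multiplies the directions in which the boundary must be sought. A defender might hope to exploit the second effect with a secret, highly irregular system. We show that, in the models considered here, this gains at most a constant factor.

### B. Contributions

- **Arbitrary retrieval systems (Theorem 3).** Suppose that the data distribution is known to the attacker and has regular dimension $d$ (Definition 1). Let $k\le e^d$ and $\Lambda=\ln(k+1)$. With $T\ge C\Lambda^2$ probes, a sufficiently rarely returned top result can be expelled from the first $k$ places by a relative perturbation
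$$O\!\left(\frac{\Lambda}{d}+\frac{\Lambda^{3/2}}{\sqrt{dT}}\right).$$
So $O(d\Lambda)$ probes reproduce the *farther + query* law of [1], up to a constant, for any feature extractor and any similarity measure.

- **A lower bound for retrieval (Theorem 5).** Against Euclidean search on a large uniform sample that reveals only identifiers, every attack needs $\Omega(\Lambda/d+\sqrt{\Lambda/(dT)})$. For fixed $k$, the two bounds match in both $d$ and $T$.

- **Arbitrary classifiers on Gaussian input (Theorems 2 and 4).** For a target class of probability at least $p$, with $p\le1/2$ and $T\ge20/p$, the optimal worst-case perturbation is $\Theta(\sqrt{\ln(1/p)}+\sqrt{d/(pT)})$. The constants are absolute.

### C. Differences With Previous Studies

Decision-based attacks are well developed in practice [5]–[8]. Their convergence analyses assume a flat or smooth boundary [6], [7]. The factor $\sqrt{d/T}$ already appears in [9], as the cost of searching a random $T$-dimensional subspace when the boundary has small curvature. We assume only measurability.

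For arbitrary sets, the closest work is on computational concentration of measure. Polynomial-time attacks for product distributions under Hamming distance were given in [10], [11]. Beigi, Etesami, Mahmoody and Najafi [12] treated the Euclidean Gaussian case. They transport the Gaussian measure to its restriction to a set of measure $p$, at mean squared distance $O(\ln(1/p))$, in time polynomial in $d/p$. We obtain the optimal number of probes, and the trade-off for smaller budgets. Query lower bounds for particular classifiers appear in [6], [13].

Several ingredients are borrowed. Theorem 2 follows the proof of Talagrand's inequality by the Föllmer process [14], [15]. Its update is the Gaussian bridge step of diffusion models, applied to a sampled endpoint as in [16]. Rejection sampling has been used to estimate diffusion drifts [17], and comparing two opposite probes is a classical device [18]. The point of our analysis is that the drift never has to be estimated accurately. One sample per step suffices, because its randomness can replace part of the noise of the process.

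### D. Structure of the Article

Section II fixes the model and lists the results that we cite. Section III presents the attacks, and Section IV proves the lower bounds. Section V discusses consequences and limitations.

## II. Background

### A. Black-Box Systems

All sets and maps are Borel, and $\|\cdot\|$ is the Euclidean norm on the input space. A *retrieval system* is a map $f$ from $\mathbb R^m$ to ordered lists of $k$ distinct identifiers from a countable set. It incorporates the database, the feature extractor and the search procedure. If queries have distribution $\mu$, the *popularity* of item $i$ is
$$\pi(i)=\mu\{x: i\in f(x)\}.$$
For classification, we only need to know whether a point belongs to the target class $A$.

An *attack* is a randomized procedure that receives a clean input $X$, probes the system at adaptively chosen points, and outputs a point $Y$. Answers do not depend on earlier probes.

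### B. Intrinsic Dimensionality

Let $F_x(r)=\mu\{y:\|y-x\|\le r\}$. The LID at $x$ is the limit of $rF_x'(r)/F_x(r)$ as $r\to0$ [19]. Put
$$r_s(x)=\inf\{r:F_x(r)\ge s\}.$$
For a sample of size $n$, the distance $r_{1/n}(x)$ is that of expected rank one.

*Definition 1:* A distribution $\mu$ on $\mathbb R^m$ has *regular dimension* $d>0$ if $F_x(r)/r^d$ has a positive finite limit as $r\to0$, for $\mu$-almost every $x$.

The LID then equals $d$ at almost every point where it exists. Every distribution with a density on a $d$-dimensional $C^1$ manifold qualifies.

*Theorem 1 (Marstrand, Preiss [20], [21]):* If $\mu$ has regular dimension $d$, then $d$ is an integer, and $\mu$ is absolutely continuous with respect to $d$-dimensional Hausdorff measure on a countable union of $d$-dimensional $C^1$ submanifolds.

Each submanifold is locally a $1$-Lipschitz graph over a $d$-plane, and such a graph extends over the whole plane by Kirszbraun's theorem. Subdividing according to the density, we can cover $\mu$-almost every point by countably many disjoint *pieces* $\varphi(E)$ with the following properties:

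1) $E\subset\mathbb R^d$ is bounded, and $\varphi:\mathbb R^d\to\mathbb R^m$ satisfies $\|u-v\|\le\|\varphi(u)-\varphi(v)\|\le2\|u-v\|$.
2) The restriction of $\mu$ to $\varphi(E)$ is the image of a density on $E$ with values in $[h,2h]$, where $h>0$ depends on the piece.

### C. Gaussian Tools

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, let $Z\sim\gamma$, and write $\operatorname{rms}(V)=(\mathbb E\|V\|^2)^{1/2}$.

**(F1)** If the law of $V$ has relative entropy $H$ with respect to $\gamma$, then $V$ can be coupled with $Z$ so that $\operatorname{rms}(V-Z)\le\sqrt{2H}$ [22]. Hence $\|\mathbb EV\|\le\sqrt{2H}$ and $\operatorname{rms}(V)\le\sqrt d+\sqrt{2H}$.

**(F2)** The operator $P_\rho g(z)=\mathbb E\,g(\rho z+\sqrt{1-\rho^2}Z)$ multiplies the degree-$\ell$ Hermite component of $g$ by $\rho^\ell$. It satisfies $\|P_{1/\sqrt3}\,g\|_{L^4(\gamma)}\le\|g\|_{L^2(\gamma)}$ [23]. Suppose that $g$ is an indicator with mean $q$, and let $w_\ell$ be the squared norm of its degree-$\ell$ component. Then
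$$w_1=\|\mathbb E\,g(Z)Z\|^2,\qquad \sum_{\ell\ge1}w_\ell=q(1-q).$$
Differentiating the kernel gives $\|\nabla P_\rho g\|\le\rho/(2\sqrt{1-\rho^2})$. Thus $P_\rho g$ is $\rho$-Lipschitz when $\rho^2\le3/4$.

**(F3)** If $\Psi$ is $b$-Lipschitz with Gaussian mean zero, then $\mathbb Ee^{t\Psi(Z)}\le e^{t^2b^2/2}$ [24]. If $v$ is uniform on the unit sphere of $\mathbb R^d$, then $\mathbb Ee^{t\langle v,y\rangle}\le e^{t^2\|y\|^2/(2d)}$.

**(F4)** Among sets $B\subset\mathbb R^d$ of a given finite volume, a ball maximizes $\mathbb E\operatorname{vol}(B\cap(B+\sigma Z))$. This is a case of the Riesz rearrangement inequality [25].

## III. Black-Box Perturbation Theorems

### A. Rebuilding the Input

Both attacks express the input as the endpoint of a Gaussian random walk. They then replay the walk, steering it slightly at each step. Table I collects the notation.

**TABLE I: Principal Notation**

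| Symbol | Meaning |
|---|---|
| $T$, $Q$ | Probe budget and number of scheduled steps |
| $\tau_i$ | Variance remaining before step $i$ |
| $\Delta_i$, $\alpha_i$ | Variance of step $i$, and its ratio to $\tau_i$ |
| $G_i$ | Increment derived from the clean input |
| $Z_i$, $m_i$ | Steering direction and its conditional mean |
| $\lambda\kappa_i$ | Steering coefficient |
| $W_i$ | Position of the steered walk |

For an integer $Q\ge1$, put $\tau_i=(1-i/Q)^2$. For $0\le i<Q$, define
$$\Delta_i=\tau_i-\tau_{i+1},\qquad \alpha_i=\Delta_i/\tau_i,\qquad \kappa_i=\alpha_i\sqrt{\tau_i}=\sqrt{\alpha_i\Delta_i}.$$
Since $\Delta_i=(2(Q-i)-1)/Q^2$, we have
$$\sum_i\Delta_i=1,\qquad \alpha_i\le\frac2{Q-i},\qquad \sum_i\kappa_i^2\le\frac4Q. \tag{1}$$

Let $a_i$ be weights with $\sum a_i^2=1$. To *split* $X\in\mathbb R^d$ with these weights, draw independent $H_i\sim\gamma$ and set
$$G_i=H_i+a_i\Big(X-\sum_ja_jH_j\Big).$$
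Then $X=\sum a_iG_i$. If $X\sim\gamma$, the $G_i$ are independent with law $\gamma$, since each coordinate has covariance matrix $(\mathrm{Id}-aa^{\top})+aa^{\top}$.

Starting from $W_0=0$, the attacks use the update
$$W_{i+1}=W_i+\lambda\kappa_iZ_i+\sqrt{\Delta_i-\lambda^2\kappa_i^2}\;G_i, \tag{2}$$
which requires $\lambda^2\alpha_i\le1$. The vector $Z_i$ is selected by fresh random probes around $W_i$. Let $m_i$ be its mean over these probes. After $I$ steps,
$$W_I-\sum_{i<I}\sqrt{\Delta_i}\,G_i=\lambda\sum_{i<I}\kappa_im_i+\lambda\sum_{i<I}\kappa_i(Z_i-m_i)-\sum_{i<I}b_iG_i, \tag{3}$$
where $b_i=\sqrt{\Delta_i}-\sqrt{\Delta_i-\lambda^2\kappa_i^2}\in[0,\lambda\kappa_i]$.

Call the three terms on the right the *drift*, the *noise* and the *correction*. The noise is a sum of martingale differences. For $X\sim\gamma$, Cauchy–Schwarz, orthogonality and (1) give
$$\begin{aligned}
\|\text{drift}\|^2&\le\lambda^2\sum_{i<I}\alpha_i\|m_i\|^2,\\
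\operatorname{rms}(\text{noise})&\le2\lambda Q^{-1/2}\max_i\operatorname{rms}(Z_i),\\
\operatorname{rms}(\text{correction})&\le2\lambda\sqrt{d/Q}.
\end{aligned} \tag{4}$$

### B. Entering an Unknown Set

*Procedure 1.* The input is $X$, and probes test membership in $A$.

1) Split $X$ with weights $\sqrt{\Delta_0},\dots,\sqrt{\Delta_{Q-1}}$.
2) For $i=0,\dots,Q-1$, draw $Z\sim\gamma$ repeatedly until $W_i+\sqrt{\tau_i}Z\in A$. Let $Z_i$ be the accepted vector, and apply (2) with $\lambda=1$.
3) Output $Y=W_Q$.

*Theorem 2:* Let $A\subset\mathbb R^d$ have $\gamma(A)=p>0$, and let $X\sim\gamma$. Procedure 1 uses $Q/p$ probes in expectation. Its output has exactly the law $\gamma(\,\cdot\mid A)$, and
$$\operatorname{rms}(Y-X)\le\Big(1+\frac2{\sqrt Q}\Big)\sqrt{2\ln\frac1p}+4\sqrt{\frac dQ}.$$

*Proof:* Let $S_0=0,S_1,\dots,S_Q$ have independent centered Gaussian increments with covariances $\Delta_i\,\mathrm{Id}$. Condition this walk on $S_Q\in A$.

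Given the walk up to step $i$, its endpoint is distributed as $S_i+\sqrt{\tau_i}Z$ conditioned to lie in $A$. Given the endpoint as well, $S_{i+1}$ is Gaussian with mean $S_i+\alpha_i(S_Q-S_i)$ and covariance
$$\Delta_i(1-\alpha_i)\,\mathrm{Id}=(\Delta_i-\kappa_i^2)\,\mathrm{Id}.$$
Procedure 1 performs exactly these two draws, because $G_i$ is independent of the earlier steps and of $Z_i$. Therefore $(W_i)$ has the law of the conditioned walk. In particular, $Y\sim\gamma(\,\cdot\mid A)$.

Put $p_i(w)=\Pr(w+\sqrt{\tau_i}Z\in A)$, which is positive for $i<Q$. The law of $W_i$ has density $p_i/p$ with respect to the unconditioned law of $S_i$. The expected number of probes at step $i$ is therefore $\mathbb E[1/p_i(W_i)]=1/p$.

The conditioned walk has relative entropy $\ln(1/p)$ with respect to the unconditioned one. By the chain rule, this is the sum of the expected relative entropies of its steps. Given $W_0,\dots,W_i$, the normalized step $(W_{i+1}-W_i)/\sqrt{\Delta_i}$ has mean $\sqrt{\alpha_i}\,m_i$. By (F1),
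$$\mathbb E\sum_i\alpha_i\|m_i\|^2\le2\ln(1/p).$$

Finally, $Z_i$ has the law of $(S_Q-S_i)/\sqrt{\tau_i}$ conditioned on an event of probability $p$. Its density with respect to $\gamma$ is at most $1/p$, so (F1) gives
$$\operatorname{rms}(Z_i)\le\sqrt d+\sqrt{2\ln(1/p)}.$$
For $I=Q$, the left side of (3) is $Y-X$. The triangle inequality and (4) complete the proof. ∎

We note three consequences.

- The procedure does not need to know $p$. The leading term $\sqrt{2\ln(1/p)}$ cannot be improved as $p\to0$, as half-spaces show.
- Suppose that content is generated from $X$ by a $b$-Lipschitz map, as in [3], and that the attacker knows this map and $X$. The distortion bound is then multiplied by $b$. The number of probes depends on the latent dimension, and not on the dimension of the content.
- No test applied to $Y$ alone can distinguish it from a clean member of $A$.

### C. Leaving an Unknown Set

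To expel a retrieval result, we must leave the set of queries that return it. This set depends on the input, and a first-ranked item may lie deep inside the list. We will therefore sum failure probabilities over all items. This calls for a procedure whose main failure event has probability far below the measure of the set.

Let $\lambda\ge4$ and $Q\ge4\lambda^2$. Put $M=\lceil\lambda\sqrt Q\rceil$ and $I=Q-M$. Then $2\lambda^2\le M\le2\lambda\sqrt Q\le Q$, and (1) gives
$$\alpha_i\le\lambda^{-2}\ \ (i<I),\qquad \sum_{i<I}\alpha_i^2\le\frac4M\le\frac2{\lambda^2},\qquad \tau_I\le\frac{4\lambda^2}Q. \tag{5}$$

*Procedure 2.* The input is $X$, and probes test membership in $B$.

1) Split $X$ with weights $\sqrt{\Delta_0},\dots,\sqrt{\Delta_{I-1}},\sqrt{\tau_I}$.
2) For $i=0,\dots,I-1$, draw $Z\sim\gamma$ and probe $W_i+\sqrt{\tau_i}Z$ and $W_i-\sqrt{\tau_i}Z$. If the first lies in $B$ and the second does not, set $Z_i=-Z$. Otherwise set $Z_i=Z$. Apply (2).
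3) Probe up to $Q$ independent points $W_I+\sqrt{\tau_I}Z$. Output the first that lies outside $B$. If there is none, output $X$.

At most $3Q$ probes are used. For the analysis, define
$$q_i=\gamma\{z:W_i+\sqrt{\tau_i}z\in B\},\qquad K_i=q_i+\frac\lambda8\sum_{j<i}\alpha_j\|m_j\|^2.$$
Call a run *good* if $K_I<1/2$.

*Lemma 1:* Let $X\sim\gamma$.

(a) If $B$ is fixed and $\gamma(B)\le1/4$, then
$$\Pr(\text{the run is not good})\le600\,\gamma(B)\,e^{-\lambda/16}.$$

(b) Let $B$ be random and possibly dependent on $X$, with the procedure's own randomness independent of $(X,B)$. Then $\Pr(\text{good and }Y\in B)\le2^{-Q}$, and
$$\operatorname{rms}\big((Y-X)\mathbf 1_{\rm good}\big)\le2\sqrt\lambda+9\lambda\sqrt{d/Q}.$$

*Proof:* (a) Put $\theta=\lambda/4\ge1$. Condition on the first $i$ steps, and write $\alpha=\alpha_i$ and $\rho=\lambda\alpha$. Let
$$g(z)=\mathbf 1_B(W_i+\sqrt{\tau_i}z),$$
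with Hermite weights $w_\ell$. The selected vector $Z_i$ has density $1-g(z)+g(-z)$ with respect to $\gamma$. Consequently $m_i=-2\,\mathbb E\,g(Z)Z$, and $\|m_i\|^2=4w_1$.

By (2), $q_{i+1}=P_{\sqrt\alpha}\,g(V)$, where
$$V=\frac{\rho Z_i+\sqrt{\alpha-\rho^2}\,G_i}{\sqrt\alpha}.$$
Since $G_i$ is an independent standard Gaussian, $V$ has density at most $2$ with respect to $\gamma$.

Let $D=q_{i+1}-q_i$. Averaging $q_{i+1}$ over $G_i$ gives $P_\rho g(Z_i)$. Hence
$$\mathbb ED=-\int\big(g(z)-g(-z)\big)P_\rho g(z)\,d\gamma(z)=-2\sum_{\ell\text{ odd}}\rho^\ell w_\ell\le-8\theta\alpha w_1. \tag{6}$$

To bound the fluctuation of $D$, put $\Psi=P_{\sqrt\alpha}\,g-q_i$. By (5), $\alpha\le\theta^2\alpha\le1/16$. Thus (F2) and (F3) give
$$\|\Psi\|_{L^4}^2\le\sum_{\ell\ge1}(3\alpha)^\ell w_\ell\le3\alpha w_1+9\alpha^2q_i,\qquad \int e^{2\theta|\Psi|}d\gamma\le2e^{2\theta^2\alpha}\le4.$$
By the density bound on $V$ and Cauchy–Schwarz,
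$$\mathbb E\big[D^2e^{\theta|D|}\big]\le4(3\alpha w_1+9\alpha^2q_i).$$
Combining this with (6) and $e^x\le1+x+\frac12x^2e^{|x|}$, we obtain
$$\mathbb Ee^{\theta D}\le1-2\theta^2\alpha w_1+18\theta^2\alpha^2q_i.$$
Now $\theta(K_{i+1}-K_i)=\theta D+2\theta^2\alpha w_1$, and $2\theta^2\alpha w_1\le1/32$. Using $e^x(1-x)\le1$, we get
$$\mathbb Ee^{\theta K_{i+1}}\le e^{\theta K_i}\big(1+19\theta^2\alpha^2q_i\big).$$

By concavity,
$$q_i\le\min\{1,K_i\}\le\frac{1-e^{-\theta K_i}}{1-e^{-\theta}}\le2\big(1-e^{-\theta K_i}\big).$$
It follows that
$$\mathbb E\big[e^{\theta K_{i+1}}-1\big]\le\big(1+38\theta^2\alpha_i^2\big)\big(e^{\theta K_i}-1\big).$$

We now remove the conditioning and iterate. By (5), $38\theta^2\sum\alpha_i^2<5$. Since $K_0=\gamma(B)\le1/4$, convexity gives
$$\mathbb E\big[e^{\theta K_I}-1\big]\le e^5\big(e^{\theta\gamma(B)}-1\big)\le4e^5\gamma(B)\big(e^{\theta/4}-1\big).$$
Markov's inequality yields $\Pr(K_I\ge1/2)\le4e^5\gamma(B)e^{-\theta/4}$, and $4e^5<600$.

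(b) On a good run $q_I<1/2$, so all $Q$ final probes lie in $B$ with conditional probability at most $2^{-Q}$. If they do, then $Y=X$. Otherwise, $Y-X$ is the right side of (3) plus $\sqrt{\tau_I}(Z^*-G_I)$, where $Z^*$ is the accepted vector.

The bounds (4) remain valid. Indeed, the $G_i$ are unconditionally independent Gaussians, and the $Z_i-m_i$ are martingale differences conditionally on $X$, $B$ and all the $G_i$.

On a good run, $\sum\alpha_i\|m_i\|^2<4/\lambda$, so the drift has norm at most $2\sqrt\lambda$. A change of sign preserves norms, so $\operatorname{rms}(Z_i)=\sqrt d$. The noise, the correction and $\sqrt{\tau_I}G_I$ therefore each have rms at most $2\lambda\sqrt{d/Q}$.

Given a good run, $Z^*$ has a subprobability density at most $1/(1-q_I)\le2$ with respect to $\gamma$. It contributes at most $2\sqrt2\,\lambda\sqrt{d/Q}$. Since $6+2\sqrt2<9$, the claim follows. ∎

### D. Effects of Probing on Rank

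The next lemma identifies a noise scale at which every set of small volume has small local Gaussian measure. That scale is of order $1/d$ times the radius, which is where the law of [1] enters.

*Lemma 2:* Let $B\subset\mathbb R^d$ have volume at most that of a ball of radius $R$. Put $q(u)=\Pr(u+\sigma Z\in B)$. Then
$$\int q(u)^2\,du\le\Big(1+\frac{d\sigma^2}{2R^2}\Big)^{-d/2}\operatorname{vol}(B).$$

*Proof:* The integral equals $\mathbb E\operatorname{vol}(B\cap(B+\sqrt2\sigma Z))$. By (F4), we may assume that $B$ is a ball of radius $R'\le R$.

Two such balls with centers $t\le2R'$ apart intersect inside a ball of radius $\sqrt{R'^2-t^2/4}$. For every $t$, their intersection thus has volume at most $e^{-dt^2/(8R^2)}\operatorname{vol}(B)$. Substitute $t^2=2\sigma^2\|Z\|^2$ and use $\mathbb Ee^{-a\|Z\|^2}=(1+2a)^{-d/2}$. ∎

Write $i(x)$ for the first item of $f(x)$.

*Theorem 3:* For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. Let $\mu$ have regular dimension $d$. Let $1\le k\le e^d$, $\Lambda=\ln(k+1)$ and $T\ge C_\varepsilon\Lambda^2$, and set
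$$\delta=C_\varepsilon\left(\frac\Lambda d+\frac{\Lambda^{3/2}}{\sqrt{dT}}\right).$$
For all sufficiently small $s>0$, there is an attack with at most $T$ probes such that, for every retrieval system $f$ and $X\sim\mu$,
$$\Pr\big(i(X)\notin f(Y)\text{ and }\|Y-X\|\le\delta\,r_s(X)\big)\ge\Pr\big(\pi(i(X))\le s\big)-\varepsilon.$$
Neither the attack nor the threshold for $s$ depends on $f$.

*Proof:* Put $L=\ln(6000k/\varepsilon)$, $\lambda=16L$ and $Q=\lfloor(T-1)/3\rfloor$. For large enough $C_\varepsilon$ we have $Q\ge4\lambda^2$.

For each piece $(\varphi,E,h)$, let $R$ be the radius of a $d$-dimensional ball of volume $s/h$, and set
$$\sigma^2=\frac{2R^2}d\big(e^{2L/d}-1\big).$$
The factor in Lemma 2 is then $e^{-L}$. Since $k\le e^d$, the ratio $L/d$ is bounded in terms of $\varepsilon$. Hence
$$\lambda=O_\varepsilon(\Lambda),\qquad \sigma=O_\varepsilon\big(R\sqrt\Lambda/d\big). \tag{7}$$

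*The attack.* Probe $X$ to learn $i(X)$. Write $X=\varphi(U)$ in the piece containing $X$. Draw $\Xi\sim\gamma$ independently, and put $U_0=U-\sigma\Xi$. Define
$$B_{i,u}=\{\xi: i\in f(\varphi(u+\sigma\xi))\}.$$
Run Procedure 2 on the input $\Xi$ and the set $B_{i(X),U_0}$. Each membership test costs one probe. If the result is $\Xi'$, output $Y=\varphi(U_0+\sigma\Xi')$. Then
$$\|Y-X\|\le2\sigma\|\Xi'-\Xi\|. \tag{8}$$

On the event that $X$ lies in a given piece, the joint law of $(U_0,\Xi)$ is bounded above by
$$2h\,\mathbf 1_E(u+\sigma\xi)\,du\,d\gamma(\xi). \tag{9}$$
The sum of $h\operatorname{vol}(E)$ over all pieces is at most $1$. We exclude five events, each of probability at most $\varepsilon/5$.

*1) The piece does not describe the neighborhood.* This is the event that at least one of the following holds:
$$U_0\notin E,\qquad \gamma\{\xi:U_0+\sigma\xi\notin E\}>\tfrac18,\qquad r_s(X)<R/4.$$
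Fix a piece and let $s\to0$, so that $R,\sigma\to0$. By continuity of translation in $L^1$, the probabilities that $U_0$ or $U_0+\sigma Z$ leaves $E$ tend to zero. Together with Markov's inequality, this handles the first two conditions.

For the third, the Lebesgue–Besicovitch density theorem shows that, at almost every $x$ in the piece, the piece carries a fraction $1-o(1)$ of the mass of small balls around $x$. As $\varphi$ does not shrink distances,
$$F_x(R/4)\le(1+o(1))\,2\cdot4^{-d}s<s$$
for small $s$. Dominated convergence over the pieces makes the total probability at most $\varepsilon/5$ for all small $s$. None of this involves $f$.

*2) A rare item fills the neighborhood.* Put
$$E_i=\{u\in E:i\in f(\varphi(u))\},\qquad \bar q_i(u)=\Pr(u+\sigma Z\in E_i).$$
We exclude the event that $\pi(i(X))\le s$ and $\bar q_{i(X)}(U_0)>1/8$.

If $\pi(i)\le s$, then $\operatorname{vol}(E_i)\le s/h$. Also $\sum_i\operatorname{vol}(E_i)=k\operatorname{vol}(E)$ and $U\in E_{i(X)}$. By (9) and Lemma 2, each piece contributes at most
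$$2h\sum_{\pi(i)\le s}\int\bar q_i\,\mathbf 1_{\{\bar q_i>1/8\}}\,du\le16h\sum_{\pi(i)\le s}\int\bar q_i^{\,2}\,du\le16ke^{-L}h\operatorname{vol}(E).$$
The total is less than $\varepsilon/5$.

*3) The steering fails.* We exclude the event that $U_0\in E$, $\gamma(B_{i(X),U_0})\le1/4$, and the run is not good. For every $u$, we have $\sum_i\gamma(B_{i,u})=k$. Use (9), take a union bound over $i$, and apply Lemma 1(a) to each fixed set $B_{i,u}$ of measure at most $1/4$. Each piece contributes at most
$$2h\int_E\sum_i600\,\gamma(B_{i,u})\,e^{-L}\,du=\frac\varepsilon5\,h\operatorname{vol}(E).$$

*4) The final probes fail.* By Lemma 1(b), a good run ends inside $B_{i(X),U_0}$ with probability at most $2^{-Q}\le\varepsilon/5$.

*5) The move is too long.* By Lemma 1(b) and Markov's inequality, the probability of a good run with
$$\|\Xi'-\Xi\|>\sqrt{5/\varepsilon}\,\big(2\sqrt\lambda+9\lambda\sqrt{d/Q}\big)$$
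is at most $\varepsilon/5$.

Suppose that $\pi(i(X))\le s$ and that none of these events occurs. Excluding events 1 and 2 gives $\gamma(B_{i(X),U_0})\le1/4$. Excluding events 3 and 4 then shows that the run is good and that $i(X)\notin f(Y)$. Finally, (7), (8), the bound in event 5 and $R\le4r_s(X)$ give $\|Y-X\|\le\delta\,r_s(X)$. ∎

Some restriction on popularity is necessary, since a system that always returns the same list cannot be attacked. The restriction is mild. In a database of $n$ items, the mean popularity is $k/n$. Taking $s=b/n$ gives $r_s/r_{1/n}\to b^{1/d}$ almost everywhere. Thus items may be $e^{O(d)}$ times more popular than average, and $r_s$ is still a constant multiple of the neighbor distance used in [1].

## IV. Matching Lower Bounds

Both proofs count the outputs that an attack can reach as one hidden direction varies.

### A. Gaussian Data

Let $D(d,p,T)$ be the infimum of the radii $D$ for which some attack with at most $T$ probes satisfies
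$$\Pr\big(Y\in A\text{ and }\|Y-X\|\le D\big)\ge0.9$$
for $X\sim\gamma$ and every $A$ with $\gamma(A)\ge p$.

*Theorem 4:* There are absolute constants $c,C>0$ such that, for all $d\ge1$, $0<p\le1/2$ and $T\ge20/p$,
$$c\left(\sqrt{\ln\frac1p}+\sqrt{\frac d{pT}}\right)\le D(d,p,T)\le C\left(\sqrt{\ln\frac1p}+\sqrt{\frac d{pT}}\right).$$

*Proof:* For the upper bound, run Procedure 1 with $Q=\lfloor pT/20\rfloor\ge pT/40$, and abort if it needs more than $T$ probes. By Theorem 2 and Markov's inequality, it aborts with probability at most $1/20$. Its displacement exceeds $\sqrt{20}$ times the rms bound with probability at most $1/20$.

Let $\Phi$ be the standard normal distribution function. A half-space of measure $p$ forces
$$D\ge\Phi^{-1}(1-p)+\Phi^{-1}(0.9),$$
which is at least a constant multiple of $\sqrt{\ln(1/p)}$.

For the other term, we use a random set. Partition $\mathbb R^d$ into cubes of diameter $\eta\le1/20$, and mark each independently with probability $2p$. Draw a uniform unit vector $v$. Let $A$ be the union of the marked cubes whose centers $z$ satisfy $\langle v,z\rangle\ge-1/2$.

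Given $v$, the mean of $\gamma(A)$ is at least $2p\,\Phi(0.45)>1.3p$. Its variance is at most the largest Gaussian measure of a cube. For small $\eta$, therefore, $\gamma(A)\ge p$ with probability at least $0.99$. An attack achieving radius $D$ succeeds on this random set with probability at least $0.891$.

Generate the marks as they are needed, giving the $j$th distinct cube probed the $j$th term of an independent Bernoulli sequence. Let $N$ be the number of ones among its first $T$ terms, so that $\mathbb EN=2pT$. Condition on this sequence, on $X$, and on the attack's randomness.

The run can now branch only when it first probes a marked cube. Its output therefore belongs to a set of at most $2^N$ points that does not depend on $v$. Let $y=Y-X$ if $\|Y-X\|\le D$, and $y=0$ otherwise. By (F3) and the usual bound on the maximum of sub-Gaussian variables,
$$\mathbb E\max\{\langle v,y\rangle,0\}\le D\,\mathbb E\sqrt{\frac{2\ln(2^N+1)}d}\le D\sqrt{\frac{4pT+2}d}.$$

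If $\langle v,X\rangle\le-3/4$, success requires $\langle v,y\rangle\ge1/4-\eta\ge1/5$. Since $\Phi(3/4)<0.78$, Markov's inequality gives
$$0.891\le0.78+5D\sqrt{(4pT+2)/d}.$$
As $pT\ge20$, this yields $D\ge c'\sqrt{d/(pT)}$ for an absolute constant $c'>0$. Averaging the two lower bounds completes the proof. ∎

### B. Nearest-Neighbor Search

Let $\mu$ be uniform on $[0,1]^d$, and let the database consist of $n$ independent samples. The system $f$ returns the identifiers of the $k$ nearest points in order, with ties broken by identifier. The attacker knows $\mu$ and $X$, but not the coordinates of the database. Probabilities below include the choice of database.

*Theorem 5:* For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ with the following property. Fix $d,k,T\ge1$, and put
$$\Lambda=\ln(k+1),\qquad \delta=c_\varepsilon\left(\frac\Lambda d+\sqrt{\frac\Lambda{dT}}\right).$$
Every sequence of attacks with at most $T$ probes satisfies
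$$\limsup_{n\to\infty}\Pr\big(i(X)\notin f(Y)\text{ and }\|Y-X\|\le\delta\,r_{1/n}(X)\big)\le\varepsilon.$$

*Proof:* Write $r=r_{1/n}(X)$. Let $y=Y-X$ if $\|Y-X\|\le\delta r$, and $y=0$ otherwise. List the database points as $z_j=X+\rho_je_j$, with $\rho_1<\rho_2<\cdots$ and $\|e_j\|=1$.

Call a radius *interior* if the ball of that radius around $X$ lies in the cube. With probability tending to one, both $r$ and $\rho_1+2\delta r$ are interior.

*Distances.* The variables $V_j=nF_X(\rho_j)$ are the order statistics of $n$ uniform points in $[0,n]$. For $0<a\le1/2$ and $j\ge2$,
$$\Pr(V_1<a)\le a,\qquad \Pr(V_j/V_1<j^a)=(1-j^{-a})^{j-1}.$$
The last expression is at most $e^{-(j-1)/\sqrt j}$, and it tends to zero with $a$. By dominated convergence, we can choose $a=a(\varepsilon)$ such that, with probability at least $1-\varepsilon/2$, we have $V_1\ge a$ and $V_j/V_1\ge j^a$ for all $j$.

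When $r$ and $\rho_j$ are interior, $V_j=(\rho_j/r)^d$. On the event just described,
$$\rho_j-\rho_1\ge\rho_1\ln\frac{\rho_j}{\rho_1}\ge\frac{a^2r\ln j}d. \tag{10}$$

*Directions.* Condition on $X$, on the attack's randomness, and on the distance from $X$ to each identified item. Fix $j$ with $\rho_j$ interior, and condition also on every direction except $e_j$. Then $e_j$ is uniform on the sphere.

Each answer is now determined by the position of $z_j$ in the list, or by its absence. There are $k+1$ possibilities, so $y$ takes at most $e^{\Lambda T}$ values as $e_j$ varies. Put
$$t_j^2=\frac2d\left(\Lambda T+\ln\frac{8j^2}\varepsilon\right).$$
By (F3) and a union bound, $|\langle e_j,y\rangle|>\delta rt_j$ has probability at most $\varepsilon/(4j^2)$. Hence, with probability at least $1-\varepsilon/2$,
$$|\langle e_j,y\rangle|\le\delta r\min\{1,t_j\}\quad\text{whenever $\rho_j$ is interior}. \tag{11}$$

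*Comparison.* Suppose that the attack succeeds while all these events hold. At least $k$ other items are as close to $Y$ as $z_1$ is. One of them has index $j\ge k+1$. It satisfies $\rho_j\le\rho_1+2\delta r$, so its radius is interior.

Expanding $\|z_j-Y\|^2\le\|z_1-Y\|^2$ and using (11) with $t_1\le t_j$ gives
$$\rho_j^2-\rho_1^2\le2(\rho_j+\rho_1)\,\delta r\min\{1,t_j\}.$$
Since $\ln j\ge\Lambda\ge\ln2$, we have $t_j^2\le C'_\varepsilon T(\ln j)/d$ for a constant $C'_\varepsilon$. Together with (10), this yields
$$\delta\ge\frac{a^2}2\max\left\{\frac\Lambda d,\ \sqrt{\frac{\Lambda}{C'_\varepsilon dT}}\right\}.$$
This is false when $c_\varepsilon$ is small enough. ∎

*Corollary 6:* Fix $k$, let $d\ge\max\{1,\ln k\}$, and let $T$ exceed a constant depending on $k$. For the system above and large $n$, the least perturbation that expels the first result with probability $0.9$, relative to $r_{1/n}(X)$, is
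$$\Theta\!\left(\frac1{\sqrt{d\,\min\{T,d\}}}\right).$$
The implied constants depend only on $k$.

*Proof:* The lower bound is Theorem 5. For the upper bound, we check the popularity condition of Theorem 3.

Let $X'$ be an independent query, and let $\rho_k(x)$ be the distance from $x$ to its $k$th neighbor. If $i(X)\in f(X')$, then $\|X-X'\|\le2\max\{\rho_k(X),\rho_k(X')\}$. Convexity of the cube gives $F_x(2t)\le2^dF_x(t)$. Therefore
$$\mathbb E\,\pi(i(X))\le2\,\mathbb EF_X(2\rho_k(X))\le2^{d+1}k/n.$$
Take $s=40\cdot2^{d+1}k/n$, so that $\pi(i(X))\le s$ with probability at least $39/40$. With probability tending to one, $r_s(X)=(sn)^{1/d}r_{1/n}(X)$, and $(sn)^{1/d}$ is bounded by an absolute constant. Apply Theorem 3 with $\varepsilon=1/40$. ∎

## V. Conclusion

Intrinsic dimensionality governs both the size of an attack and its cost. For fixed list length, a constant number of probes gives relative perturbation of order $d^{-1/2}$. Further probes reduce it like $T^{-1/2}$, until the order $1/d$ is reached after about $d$ probes. The ambient dimension plays no part in these rates.

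### A. Adversarial Retrieval

Theorem 3 extends the *farther + query* law of [1] to arbitrary systems, for distributions of regular dimension and rarely returned items. It perturbs the input of the whole pipeline, so no feature extractor has to be inverted. By Corollary 6, for fixed $k$, a secret or irregular system with comparable popularities can improve on Euclidean search over uniform data by at most a constant factor.

The result has limitations. The attacker must know the data distribution, including its support. As in [1], the statement is asymptotic at fixed $d$. The system must answer each probe without regard to earlier ones. When $k$ grows, the terms involving $T$ in our upper and lower bounds differ by a factor of $\ln(k+1)$, and we have not closed this gap. Promotion of a prescribed item cannot be guaranteed in this generality, because a system might never rank that item first.

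### B. Adversarial Classification

For Gaussian input and a target class of constant probability, $O(d)$ probes find a perturbation of constant norm, whereas the input has norm about $\sqrt d$. No arrangement of the decision boundary prevents this.

Theorem 2 also bears on the question, recalled at the end of [1], of whether adversarial examples must have unusually high LID [26], [27]. Like the transport of [12], Procedure 1 produces exactly the distribution of clean inputs assigned to the target class. It does so with linearly many probes in expectation. In this model, a detector that examines only the final object has no advantage in separating it from those clean inputs, whether it uses LID estimates or any other statistic. Defenses that limit or monitor the sequence of probes are not ruled out.
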